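# Semiglobal Static Admissible Policies up to the Distance to Uncontrollability, for Smooth Plants with Five or More Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration starts from an admissible policy, that is, a continuous and time-invariant stabilizing state feedback. We prove that $x_{t+1}=F(x_t)+Bu_t$ has such a policy on every compact set if $F$ is $C^2$ with bounded derivative, $F(0)=0$, the linearizations along trajectories are uniformly controllable, and $\operatorname{rank}B\ge5$. The policy can be polynomial and can have any prescribed decay rate. For a linear plant with a $C^2$ Lipschitz nonlinearity, the controllability hypothesis holds whenever the Lipschitz constant is below the structured complex distance to uncontrollability. This bound can be exponentially larger than the one certified by semidefinite programming. For networks of five or more identical plants whose critical eigenvalue is unstable, it is the exact threshold for admissibility. The proof is topological and does not bound the degree of the policy or the size of its inputs.

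**Index Terms.** Approximate dynamic programming; admissible policies; static feedback; Lipschitz nonlinearities; distance to uncontrollability; general position.

## I. Introduction

Approximate dynamic programming (ADP) improves a control policy while the plant operates. Its standard convergence theory assumes that the first policy is admissible [2]. This means that the policy is a continuous function of the state alone, stabilizes the plant, and has finite cost.

Chakrabarty, Jha, Buzzard, Wang and Vamvoudakis [1] proposed a way to obtain this policy for a linear plant with an unmodeled Lipschitz nonlinearity. They estimate the Lipschitz constant from stored data and then compute a linear gain from a semidefinite program (SDP). The SDP can become infeasible as the constant grows. It is then unclear whether the method has failed or whether no admissible policy exists. This paper asks how large the Lipschitz constant can be while an admissible policy is still guaranteed to exist.

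Related work on learning does not settle the question. Data-driven cancellation [3] relies on the input being able to remove or reduce the nonlinearity. Methods that dispense with a stabilizing initial gain treat linear plants, or nonlinear plants near an equilibrium [4], [5]. The feedback capability thresholds of [6], [7] concern fully actuated plants and controllers that use the whole observed history.

The main difficulty is that the policy must be both continuous and static. Asymptotic controllability gives a static feedback that may be discontinuous [8], and in general continuity cannot be recovered [9], [10]. Coron recovers it for large classes of continuous-time systems by letting the feedback depend on time [11], [12]. Control contraction metrics [13] start from the linearizations along trajectories, as we do. Their feedback is integrated along a minimizing geodesic, and so need not be continuous where that geodesic is not unique. We know of no earlier result that derives a continuous static stabilizer on arbitrary compact sets from controllability of these linearizations.

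*Contributions.* First, Theorem 1 shows that a $C^2$ plant with bounded derivative, uniformly controllable linearizations and at least five independent inputs has a polynomial admissible policy on each compact set. The number five does not depend on the state dimension. With fewer inputs, at most four scalar controller states suffice. Second, Theorem 2 applies this to the plants of [1] up to the distance to uncontrollability [14], [15], and gives conditions under which that bound is exact. Third, under a bound on second derivatives, finitely many noiseless samples certify such a policy with high probability.

Several tools are borrowed. The induction on the dimension of a set of conflicts follows the idea of engulfing [16]. Trajectories were put in general position to build feedback in [12], and our perturbation argument is of the type used in [18]. Slow motion along a path of equilibria appears in [17]. Lemma 8 is a controllability analogue of the fact that the complex stability radius also covers time-varying perturbations [19], and its proof uses Bargmann's Gaussian norm [20].

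*Structure.* Section II states the problem and collects preliminaries. Section III collapses a large ball by time-varying feedback. Section IV removes the dependence on time and proves the main theorem. Section V treats Lipschitz plants and data. Section VI gives an example, and Section VII concludes.

*Notation.* Vector norms are Euclidean, and matrix norms are the induced ones. The closed ball of radius $r$ about the origin is $\mathbb B_r$. We write $\operatorname{sat}(a)=\min\{1,\max\{0,a\}\}$ and $\hat z=(1,z)$. A superscript $+$ marks the next time step. The symbol $\dim$ denotes Hausdorff dimension, and a negative upper bound on it means that the set is empty.

## II. Problem Formulation

### A. Problem statement

We study the plant

$$x_{t+1}=F(x_t)+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

where redundant inputs have been removed, so that $m=\operatorname{rank}B\ge1$. The plants of [1] have $F(x)=Ax+G\phi(C_qx)$.

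**Assumption 1.** The map $F$ is $C^2$, its derivative is bounded, and $F(0)=0$.

**Assumption 2.** There are $T\in\mathbb N$ and $c>0$ with the following property. If $\mathcal E(x,\mathbf u)$ is the state reached from $x$ under $\mathbf u=(u_0,\dots,u_{T-1})$, then $\partial_{\mathbf u}\mathcal E\,(\partial_{\mathbf u}\mathcal E)^\top\succeq c^2I$ for all $(x,\mathbf u)$.

The matrix in Assumption 2 is the controllability Gramian of the linearization along the trajectory.

Fix a locally Lipschitz stage cost $\mathcal U\ge0$ with $\mathcal U(0,0)=0$, and a discount factor $\gamma\in(0,1]$.

**Definition 1** ([1]). A continuous map $k:\mathbb R^n\to\mathbb R^m$ is *admissible* on $X$ if, under $u_t=k(x_t)$, the origin is asymptotically stable and attracts $X$, and $\sum_t\gamma^t\mathcal U(x_t,u_t)<\infty$ for all $x_0\in X$.

Given a compact set $X$ and $\alpha\in(0,1)$, we seek a polynomial $k$ with $k(0)=0$ and a constant $M$ such that

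$$\|x_t\|\le M\alpha^t\|x_0\|\qquad\text{for all }t\ge0,\ x_0\in X. \tag{2}$$

We always enlarge $X$ to contain a neighborhood of the origin. Then (2) implies admissibility.

### B. Steering and normal form

Let $\mathcal M=\{x:F(x)-x\in\operatorname{range}B\}$ be the set of equilibrium states.

**Lemma 1.** Under Assumptions 1 and 2 the following hold.

(a) There is a continuous map $\mathcal R$ with $\mathcal E(x,\mathcal R(x,\mathbf u,x'))=x'$ and $\|\mathcal R(x,\mathbf u,x')-\mathbf u\|\le c^{-1}\|x'-\mathcal E(x,\mathbf u)\|$.

(b) The matrix $[DF(x)\ \ B]$ has rank $n$ for every $x$.

(c) The pair $(DF(x),B)$ is controllable for $x\in\mathcal M$. The set $\mathcal M$ is a connected, unbounded $C^2$ manifold of dimension $m$.

*Proof.* (a) The pseudoinverse $(\partial_{\mathbf u}\mathcal E)^\dagger$ is $C^1$ and has norm at most $1/c$. Solve

$$\dot{\mathbf w}=(\partial_{\mathbf u}\mathcal E(x,\mathbf w))^\dagger\,(x'-\mathcal E(x,\mathbf u)),\qquad\mathbf w(0)=\mathbf u,$$

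and set $\mathcal R=\mathbf w(1)$.

(b) By (a), $x$ is the endpoint of a trajectory of length $T$. Add one more step. The Jacobian with respect to the last $T$ inputs is onto, and its range lies in that of $[DF(x)\ \ B]$.

(c) Controllability is Assumption 2 along a constant trajectory. The Hautus test at the eigenvalue $1$ then shows that $\mathcal M$ is a regular level set. It is therefore an orientable $C^2$ manifold of dimension $m$, closed in $\mathbb R^n$.

Take a prime $p\ge T$, and let $\mathcal P\subset\mathbb R^{n+pm}$ be the set of $p$-periodic trajectories, each described by its initial state and $p$ inputs. Correcting the last $T$ inputs by $\mathcal R$ retracts $\mathbb R^{n+pm}$ onto $\mathcal P$. Hence $\mathcal P$ is contractible. The time shift defines an action of $\mathbb Z_p$ on $\mathcal P$ whose fixed set is homeomorphic to $\mathcal M$.

Smith's inequality [21, Ch. III, §7] states that, for a $\mathbb Z_p$-action on a finite-dimensional paracompact space, the total rank of the mod $p$ Čech cohomology of the fixed set is at most that of the space. So this rank is one for $\mathcal M$, and $\mathcal M$ is connected. It is not compact, because a compact orientable manifold has nonzero top cohomology. ∎

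Put $d=n-m$. Choose linear coordinates $x=(y,v)\in\mathbb R^d\times\mathbb R^m$ in which $Bu=(0,u)$, and absorb the last $m$ components of $F$ into the input. The plant becomes

$$y^+=f(y,v),\qquad v^+=u. \tag{3}$$

Thus the state displays the previous input. On sequences of $T$ inputs, this change of input is a diffeomorphism whose derivative and inverse derivative are bounded. So Assumptions 1 and 2 still hold.

We assume $d\ge1$, since otherwise $u=0$ stabilizes (3). By Lemma 1(b), $f$ is a submersion. We may also assume that $v$ is unbounded on $\mathcal M$. Otherwise some coordinate $y_i$ is unbounded there, and we add it to the first component of $v$ before absorbing $F$.

Fix a constant $C\ge1$, depending only on the plant, with two properties:

- Changing the initial state and each of $T$ inputs by at most $a$ changes each state by at most $Ca$.
- For every trajectory $(\bar x,\bar{\mathbf u})$, each input in $\mathcal R(x,\bar{\mathbf u},\bar x_T)$ is within $C\|x-\bar x_0\|$ of the corresponding $\bar u_t$.

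We turn open-loop inputs into feedback by the following *consistency principle*. Let $p$ and $g$ be continuous maps from a compact set to $\mathbb R^n$ and $\mathbb R^m$. If $p(z)=p(z')$ implies $g(z)=g(z')$, then $g=\kappa\circ p$ for a continuous $\kappa$. By Tietze's theorem, $\kappa$ extends to $\mathbb R^n$ with the same norm bound.

### C. General position

**Lemma 2.** Let $g(z,\xi,\theta)\in\mathbb R^l$ be $C^1$ on an open subset of a Euclidean space, with $\xi\in\mathbb R^b$. Suppose that its derivative with respect to $(\xi,\theta)$ is onto. If $\dim Z\le j$, then for almost every $\theta$,

$$\dim\{(z,\xi):z\in Z,\ g(z,\xi,\theta)=0\}\le j+b-l.$$

*Proof.* Let $\theta\in\mathbb R^p$. By the implicit function theorem, the zeros with $z\in Z$ are covered by countably many Lipschitz images of subsets of $Z\times\mathbb R^{b+p-l}$. They have dimension at most $j+b+p-l$. If this is less than $p$, their projection to $\theta$ is a null set. Otherwise use the slicing inequality [22, Thm. 7.7]: for a Lipschitz map from a set of dimension at most $a\ge p$ to $\mathbb R^p$, almost every fiber has dimension at most $a-p$. ∎

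Call a set *thin* if countably many Lipschitz images of subsets of $\mathbb R^2$ cover it. Locally Lipschitz images of thin sets are thin. A product of two thin sets has dimension at most four.

**Lemma 3.** Let $m\ge5$. Let $Z$ be compact and thin, let $O\subset Z$ be relatively open, and let $P\subset\mathbb R^m$ be thin. Every continuous $g:Z\to\mathbb R^m$ is a uniform limit of continuous maps that equal $g$ off $O$ and that, on $O$, are locally Lipschitz, are injective and miss $P$.

*Proof.* Let $\chi=\min\{1,\operatorname{dist}(\cdot,Z\setminus O)\}$. A partition of unity gives a locally Lipschitz $g_1$ on $O$ with $\|g_1-g\|\le\varepsilon\chi$. Consider $g_1(z)+\chi(z)\Theta\hat z$ for a small matrix $\Theta$.

A double point, or a value in $P$, gives an equation $\Theta a=b$. Here $a=\chi(z)\hat z-\chi(z')\hat z'$ or $a=\chi(z)\hat z$, so $a\ne0$. The pairs $(a,b)$ range over locally Lipschitz images of $O\times O$ and $O\times P$, which have dimension at most $4<m$. By Lemma 2, almost every $\Theta$ solves none of these equations. ∎

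In particular, $g$ can be *pushed out of* an open ball. Apply Lemma 3 with $P$ the center and $O$ the preimage of the concentric ball of half the radius. Then project the values in the ball radially to its boundary. The result is continuous, and values outside the ball are unchanged.

## III. Collapsing a Ball by Time-Varying Feedback

Lemma 1 gives inputs that depend on the initial state. They need not define a feedback, because two trajectories can meet and then require different inputs. We abandon the plan near such conflicts. The abandoned states stay close to a set of smaller dimension, and the procedure is repeated on that set.

**Lemma 4.** Let $m\ge3$ and $R>0$. There are $T_f\ge2$ and $R_f\ge R$ such that the following holds for every trajectory $(\bar x_t,\bar u_t)$ of (3) and every $\varepsilon>0$. There are continuous maps $\kappa_t:\mathbb R^n\to\mathbb B_{R_f}$ for which $u_t=\bar u_t+\kappa_t(x_t)$ gives

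$$\|x_0-\bar x_0\|\le R\quad\Longrightarrow\quad\|x_{T_f}-\bar x_{T_f}\|<\varepsilon.$$

*Proof.* Work with deviations from $(\bar x_t,\bar u_t)$. Then $y_{t+1}=f_t(x_t)$ and $v_{t+1}=u_t$, where each $f_t$ is a $C^2$ submersion vanishing at zero.

Divide time into blocks of $T$ steps, and number the times within a block from zero. The *entry* of a block is $z=y_1=f_0(x_0)$, which is known at time zero. Its inputs are $v_1,\dots,v_T$. Its *output* $y_{T+1}$ is the entry of the next block. Put $C_1=C(C+2)$. If $\|z\|\le a$ and all $\|v_t\|\le(C+1)a$, the output has norm at most $C_1a$.

*Claim.* Let $-1\le j\le d$ be an integer and $0<r\le R$. Let $Z\subset\mathbb B_R\subset\mathbb R^d$ be compact with $\dim Z\le j$. Starting at any time, $j+1$ blocks of continuous feedback bounded by $C_1^{j+1}R$ bring every entry in $Z\cup\mathbb B_r$ to an output of norm less than $2C_1^{j+1}r$.

For $j=-1$ there is nothing to prove. Assume the claim for $j-1$.

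*Plans.* Steering $x_1=(z,0)$ to zero gives continuous inputs $v^0_t(z)$ with $\|v_t^0(z)\|\le C\|z\|$ and output zero. Take smooth approximations $v^1_t$ and small matrices $\Theta_t$ such that

$$v_t(z)=v^1_t(z)+\Theta_t\hat z$$

is within $r/C$ of $v_t^0(z)$ on $\mathbb B_R$. Let $y_t(z)$ be the resulting trajectory. Its output lies in $\mathbb B_r$ for $z\in\mathbb B_R$.

*Conflicts.* Let $\Sigma$ consist of the points $z\in Z$ for which one of the following holds at some $1\le t\le T$:

1. $v_t(z)=0$;
2. $(y_t(z),v_t(z))=(y_t(z'),\beta v_t(z'))$ for some $z'\in Z\setminus\{z\}$ and $\beta\in[0,1]$;
3. $(Dy_t(z)\xi,Dv_t(z)\xi)=(0,\beta v_t(z))$ for some $\xi\ne0$ and $\beta\in\mathbb R$.

The set $\Sigma$ is compact. The only case that needs comment is a sequence of type 2 in which $z_i$ and $z_i'$ have the same limit $z$, with $v_t(z)\ne0$. Dividing the equations by $\|z_i-z_i'\|$ and passing to a subsequence shows that $z$ is of type 3.

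We bound $\dim\Sigma$ by Lemma 2 with $\theta=(\Theta_t)$. Type 1 has dimension at most $j-m$. For the other types, note that $(y_1,v_1,\dots,v_t)\mapsto(y_t,v_t)$ is a submersion.

For type 2, let $z'$ range over $Z$ and let $(z,\beta)$ range over $\mathbb R^{d+1}$, with $z\ne z'$. The vectors $\hat z$ and $\hat z'$ are independent. By varying $z$ and $\theta$ we can therefore vary $(z,v_1(z),\dots,v_t(z))$ arbitrarily while fixing the trajectory of $z'$. So the $n$ equations have a surjective derivative.

For type 3, let $z$ range over $Z$ and let $(\xi,\beta)$ range over $\mathbb R^{d+1}$, with $\xi\ne0$. The equations are $C^1$ because $f$ is $C^2$. The vectors $\hat z$ and $(0,\xi)$ are independent. So we can vary $(\xi,Dv_1(z)\xi,\dots,Dv_t(z)\xi)$ arbitrarily while fixing the trajectory of $z$. Again the derivative is onto.

We may thus fix $\theta$ so that $\dim\Sigma\le j+d+1-n\le j-2$.

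*Abandoning the plan.* For $\sigma\in[0,T]$, let $Y(z,\sigma)$ be the output under the inputs $\operatorname{sat}(\sigma-t+1)\,v_t(z)$. The map $Y$ is Lipschitz on $\mathbb B_R\times[0,T]$. Hence

$$Z'=Y(\Sigma\times[0,T])\subset\mathbb B_{C_1R}$$

is compact, and $\dim Z'\le j-1$. Also $Y(\mathbb B_r\times[0,T])\subset\mathbb B_{C_1r}$.

Choose the last $j$ blocks by applying the induction hypothesis to $Z'\cup\mathbb B_{C_1r}$. Its conclusion is a strict inequality, so it holds on a neighborhood of that set. In the first block use

$$\sigma(z)=\min\{T,\operatorname{dist}(z,\Sigma\cup\mathbb B_r)/\varsigma\}.$$

For small $\varsigma>0$, every output $Y(z,\sigma(z))$ with $z\in Z\cup\mathbb B_r$ lies in this neighborhood.

*Consistency.* Write $\beta_t(z)=\operatorname{sat}(\sigma(z)-t+1)$. The first input is a function of $z=f_0(x_0)$. Suppose that two entries $z,z'$ produce the same state at a time $1\le t<T$. If $\beta_{t+1}$ vanishes at both, both next inputs are zero.

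Otherwise, say $\beta_{t+1}(z)>0$. Then $z\in Z\setminus\Sigma$, and its state is $(y_t(z),v_t(z))$ with $v_t(z)\ne0$. This forces $\beta_t(z')>0$. So $z'\in Z$, and its state is $(y_t(z'),\beta_t(z')v_t(z'))$. Since $z$ is not of type 2, we get $z'=z$. The consistency principle now proves the claim.

Apply the claim with $j=d$, with $r$ small, and with $Z=\mathbb B_{CR}$, which contains all possible first entries. Append one step with zero deviation input. This proves the lemma with $T_f=(d+1)T+1$ and $R_f=C_1^{d+1}CR$. ∎

It is essential below that $T_f$ and $R_f$ depend neither on the reference trajectory nor on $\varepsilon$.

## IV. From Time-Varying to Static Policies

In this section $m\ge5$. We let the size of $v$ serve as the clock in Lemma 4, and send the collapsed ball to a distant equilibrium. We then return it to the origin through a narrow tube around an arc of equilibria. The wall of this tube ejects states near a two-dimensional surface. That surface must be brought into the domain of attraction beforehand.

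### A. Motion along an arc of equilibria

Let $x^e(s)=(y^e(s),v^e(s))$ be a $C^2$ embedding of a neighborhood of $[0,1]$ into $\mathcal M$. Put $\Gamma=x^e([0,1])$.

**Lemma 5.** Near $\Gamma$ there are a $C^1$ function $s(x)$ with $s(x^e(\sigma))=\sigma$, a continuous function $\zeta(x)$ comparable to $\|x-x^e(s(x))\|$, and a $C^1$ feedback $k_\Gamma$ with $k_\Gamma(x^e(s))=v^e(s)$. There are also a $C^1$ vector $e(s)\in\mathbb R^m$ and constants $\mu,\nu\in(0,1)$ with the following properties.

(a) For $x$ near $\Gamma$ and $|\omega|\le2\mu$, the input $k_\Gamma(x)+\omega e(s)$ gives

$$|s^+-s-\omega|+\zeta^+\le(1-\nu)\zeta+|\omega|/2. \tag{4}$$

(b) For $s\in[0,1]$ and $0<\omega\le\mu$, the point $x^e(s)+\omega Be(s)$ is not in $\Gamma$.

(c) The closed-loop map of $k_*=k_\Gamma+\mu(1-s)e(s)$ has an invertible derivative at $x^e(1)$.

*Proof.* Let $(A(s),B)$ be the linearization of (3) at $x^e(s)$, and let $\tau=dx^e/ds$. The Riccati equation with identity weights gives $C^1$ matrices $P(s)\succ0$ and $K_0(s)$ such that $A+BK_0$ is a strict contraction in the $P$-norm. Let $\Pi$ be the $P$-orthogonal projection with kernel $\mathbb R\tau$. Since $(I-A)\tau\in\operatorname{range}B$, we can write

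$$A_1:=(I-\Pi)+(A+BK_0)\Pi=A+BK$$

with $K(s)$ of class $C^1$. Then $A_1\tau=\tau$, and $A_1$ strictly contracts the seminorm $\|\delta\|_s=\|P^{1/2}\Pi\delta\|$.

Adding $K'\Pi$ to $K$, for a small constant matrix $K'$, preserves both facts. Since $[A_1\ B]$ has rank $n$, a generic $K'$ makes $A_1(1)$ invertible modulo $\mathbb R\tau$, and hence invertible.

Let $\ell(s)$ satisfy $\ell^\top A_1=\ell^\top$ and $\ell^\top\tau=1$. The Hautus test gives $\ell^\top B\ne0$. Choose $e(s)$ with $\ell^\top Be=1$. After adding a large section of $\ker\ell^\top B$, we also have $Be\ne\tau$ for all $s$.

Define $s(x)$ implicitly by $\ell(s)^\top(x-x^e(s))=0$. Put $\delta=x-x^e(s)$ and $k_\Gamma=v^e(s)+K(s)\delta$. Taylor expansion gives, uniformly in $s$,

$$s^+=s+\omega+o(\|\delta\|+|\omega|),\qquad\delta^+=A_1\delta+\omega(Be-\tau)+o(\|\delta\|+|\omega|).$$

The seminorm $\|\cdot\|_s$ is a norm on $\ker\ell^\top$. Hence $\|\delta^+\|_{s^+}\le(1-2\nu)\|\delta\|_s+C_2|\omega|$ for some $\nu,C_2>0$. Put $\zeta=\|\delta\|_s/(4C_2)$. For small $\delta$ and $\omega$ we have $|s^+-s-\omega|\le\nu\zeta+|\omega|/4$, which proves (4).

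Part (b) holds for small $\mu$ because $Be\ne\tau$. The derivative in (c) is $A_1-\mu Be\ell^\top$, which is invertible for small $\mu$. ∎

### B. Sending $X$ to a distant equilibrium

We make four choices, in the order given.

*1) The clock.* Take $R$ with $X\subset\mathbb B_R$, and take $T_f,R_f$ from Lemma 4. Put

$$\Lambda=8R_f,\qquad H=(T_f-\tfrac12)\Lambda.$$

Let $\mathbf e\in\mathbb R^m$ be a unit vector. Let $\bar x_t$ be the trajectory from zero with $\bar v_t=t\Lambda\mathbf e$. Its endpoint $a_0=\bar x_{T_f}$ has $\|v\|=H+4R_f$.

*2) The equilibrium.* Choose $x^*=(y^*,v^*)\in\mathcal M$ with $\|v^*\|>7C^2H$. Take inputs that steer $a_0$ to $x^*$, and replace each input of norm less than $2H$ by one of norm $2H$. The endpoint moves by at most $4CH$. Steer from there to $x^*$ with inputs within $4C^2H$ of $v^*$.

After deleting loops, we have a trajectory of distinct states $a_0,\dots,a_J=x^*$. All of them satisfy $\|v\|>H+R_f$.

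By Lemma 1(c), there is an arc $\Gamma\subset\mathcal M$ from $x^e(0)=0$ to $x^e(1)=x^*$ that misses $a_0,\dots,a_{J-1}$. Apply Lemma 5 to it and define

$$W_0=|s|+\zeta,\qquad W_1=|1-s|+\zeta,\qquad W_\Gamma=\operatorname{dist}(s,[0,1])+\zeta.$$

By (4), the feedback $k_*$ gives $W_1^+\le(1-\mu/2)|1-s|+(1-\nu)\zeta$. So it stabilizes $x^*$ locally.

*3) An absorbing set.* Let $\mathcal O$ be a small closed ball about $x^*$ on which (4) holds and $\|v\|>2H$, and which misses $a_0,\dots,a_{J-1}$. For small $r>0$, define a continuous sequence $\mathbf u^\sharp(x)$ of $T$ inputs as follows:

- If $\|x-x^*\|\le2r$, use the inputs generated by $k_*$.
- If $\|x-x^*\|\ge3r$, use $\mathcal R(x,(v^*,\dots,v^*),x^*)$.
- In between, use convex combinations of these two sequences.

Every endpoint is within $O(r)$ of $x^*$. Fix $r$ small, and then $\rho<\min\{r/2,H\}$ much smaller. We can arrange that the following hold even when each input of $\mathbf u^\sharp(x)$ is changed by up to $2\rho$.

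- **(P1)** The endpoint is within $H$ of $x^*$. Its orbit under $k_*$ stays in $\mathcal O$ and tends to $x^*$.
- **(P2)** If $\|x-x^*\|\le3r$, the trajectory stays in $\mathcal O$.
- **(P3)** If $r\le\|x-x^*\|\le2r$, the trajectory stays at distance greater than $2\rho$ from $x^*$.

Property (P3) uses Lemma 5(c). Define the boxes

$$Q_i=\{x:\|y-y(a_i)\|<\rho,\ \|v-v(a_i)\|<\rho\},\qquad 0\le i\le J.$$

We take $\rho$ so small that the closed boxes of twice this size are disjoint and lie in $\{\|v\|>H+R_f\}$. We also require those with $i<J$ to miss $\Gamma\cup\mathcal O$.

Choose $r'\in(0,1)$ so that $D_J=\{W_1\le r'\}$ is a compact subset of $Q_J$. Working backward, choose closed balls $D_i\subset Q_i$ about $a_i$ that the constant input $v(a_{i+1})$ maps into the interior of $D_{i+1}$. Let $D=\bigcup_iD_i$. Let $k_D$ be the feedback on $D$ given by these constant inputs and by $k_*$ on $D_J$.

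*4) The feedback for $\|v\|\le H$.* Apply Lemma 4 along $\bar x_t$, with $\varepsilon$ equal to the radius of $D_0$. At time $t<T_f$, a state that started in $X$ lies in the slab $\|v-t\Lambda\mathbf e\|\le R_f$. These slabs are disjoint.

On slab $t$, the feedback $\bar u_t+\kappa_t$ is within $2R_f$ of $(\|v\|+\Lambda)\mathbf e$. Extend the difference to $\mathbb R^n$ with the same bound. This gives a continuous static feedback $k_0$ with $\|k_0(x)\|\ge\|v\|+6R_f$.

By compactness, there is $\varepsilon_0\in(0,R_f)$ with the following property. Every feedback within $\varepsilon_0$ of $k_0$ on $\{\|v\|\le H\}$ takes $X$ into $D_0$ in $T_f$ steps.

### C. Adding thin sets to the domain of attraction

Call a state–input pair $(x,u)$ *legal* if it satisfies:

- **(L1)** if $\|v\|\le H$, then $\|u-k_0(x)\|<\varepsilon_0$;
- **(L2)** if $\|v\|\ge H$, then $\|u\|>H$;
- **(L3)** if $x\in D$, then $u=k_D(x)$.

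Conditions (L1) and (L2) define an open set of pairs.

A *route* consists of a compact set $E\supset D$ and a continuous legal feedback $\kappa$ on $E$ such that:

- the closed loop maps $E$ into $E$, and some iterate maps $E$ into $D_J$;
- the set $v(E\setminus D)$ is thin;
- no point of $E\setminus D$ is mapped into $\Gamma$.

For example, $(D,k_D)$ is a route.

**Lemma 6.** Let $(E,\kappa)$ be a route, and let $Z\subset\mathbb R^n$ be compact and thin. The route extends to a route $(E',\kappa')$ with $Z\subset E'$ and with $\kappa'$ locally Lipschitz on $Z\setminus E$.

*Proof.* Put $Z_0=Z\cap E$. Extend $\kappa$ to a continuous $k$ on $\mathbb R^n$ that satisfies (L1), by first extending $\kappa-k_0$ over $\{\|v\|\le H\}$. Choose $H'\in(H,H+R_f)$ with $\|\kappa\|\ge H'$ on $E\cap\{\|v\|\ge H\}$. Let $V=\{u:\|u\|<H'\}$.

We first construct a continuous family of legal trajectories $(x_t(z),u_t(z))$ that start at $x_0(z)=z\in Z$, follow $\kappa$ for $z\in Z_0$, and end in the interior of $D_J$.

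We will need to *deflect* such a family from a box $Q_i$. Let $g(z)$ be the proposed input, and let $g'(z)$ be the result of pushing it out of the ball of radius $\rho$ about $v(a_i)$. Use the input

$$g+\operatorname{sat}\big(2-\|y^+-y(a_i)\|/\rho\big)(g'-g).$$

No next state then lies in $Q_i$. Inputs change by at most $2\rho$. Only next states in the doubled box move, and they stay in that box.

*Phase 1.* Apply $k$, pushing the inputs out of $V$ on the compact set of $z$ for which $\|v_t(z)\|\ge H$. This is continuous in $z$, because $\|k\|>H'$ where $\|v\|=H$. It does not affect states in $E$. While $\|v\|\le H$, the norm $\|v\|$ grows by at least $5R_f$ at each step. Stop when all states have $\|v\|>H$ and all those from $Z_0$ are in $D_J$.

*Phase 2.* Continue in the same way for $J$ more steps. At step $i=0,\dots,J-1$, also deflect from $Q_0,\dots,Q_i$. By induction, the states that are in $D$ at step $i$ lie in $D_i\cup\dots\cup D_J$. Their successors are therefore not deflected. At the end, no state lies in $D\setminus D_J$.

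*Phase 3.* Let $x$ be the state at the start of a block of $T$ steps. At each step, push the input from $\mathbf u^\sharp(x)$ out of $V$, and deflect from all boxes. Apply the fraction $\operatorname{sat}(\|x-x^*\|/r-1)$ of the total correction. The block is legal in each of three cases.

- If $\|x-x^*\|\le r$, it follows $k_*$ inside $\mathcal O$.
- If $r\le\|x-x^*\|\le2r$, each correction is at most $2\rho$. By (P2) and (P3), the block stays in $\mathcal O\setminus D$.
- If $\|x-x^*\|\ge2r$, all its states avoid $D$ and all its inputs avoid $V$.

Again no endpoint lies in $D\setminus D_J$. Each correction is at most $4H$, so by (P1) all endpoints are within $5CH$ of $x^*$.

Run a second block of the same kind. Since $\|v^*\|>7C^2H$, none of its proposed inputs lies in $V$. Its corrections are thus at most $2\rho$. By (P1), following $k_*$ now brings the whole family into the interior of $D_J$, at some time $T_1$.

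*Separating the trajectories.* Let $\pi_t(z)=u_t(z)-k(x_t(z))$. This vanishes if $z\in Z_0$ or $x_t(z)\in D$. For $\varsigma>0$, define a new family recursively from $x_0'(z)=z$. Put

$$g_t(z)=k(x'_t(z))+\operatorname{sat}\big(\operatorname{dist}(x'_t(z),D)/\varsigma\big)\,\pi_t(z),$$

$$O_t=\{z\in Z\setminus Z_0:x'_t(z)\notin D\}.$$

By Lemma 3, choose $u'_t$ within $\varsigma$ of $g_t$ and equal to it off $O_t$. On $O_t$, make it locally Lipschitz and injective, with values outside the thin set

$$v(E\setminus D)\cup v(Z)\cup v(\Gamma)\cup\bigcup_{i<t}u'_i(O_i). \tag{5}$$

The term $\pi_t$ is uniformly small where $x_t$ is close to $D$. By induction on $t$, the new family therefore tends uniformly to the old one as $\varsigma\to0$. For small $\varsigma$ it satisfies (L1) and (L2) and ends in $D_J$. It satisfies (L3) by construction, so $O_{t+1}\subset O_t$.

The $v$-coordinate of $x'_{t+1}(z)$ is $u_t'(z)$. By injectivity and (5), the points $x_t'(z)$ with $z\in O_t$ are distinct for distinct pairs $(t,z)$, and they lie outside $E$. Every other point of the family lies in $E$ and receives the input $\kappa$.

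The consistency principle now gives a continuous extension $\kappa'$ to $E'=E\cup\bigcup_{t<T_1}x_t'(Z)$. The remaining properties follow from (5) and from the local Lipschitz continuity of $u_t'$ on $O_t$. ∎

### D. The main theorem

**Lemma 7.** Let $h:\mathbb R^n\to\mathbb R^n$ be continuous, and differentiable at its fixed point $0$. Suppose that $Dh(0)$ has spectral radius less than $\alpha<1$, and that every orbit from the compact set $X$ tends to zero. There are a ball and constants $\varepsilon,M>0$ such that (2) holds for every map $\tilde h$ satisfying $\|\tilde h(x)-h(x)\|\le\varepsilon\|x\|$ on that ball.

*Proof.* Choose a norm in which $Dh(0)$ has norm less than $\alpha$. For small $\varepsilon$, all such maps shrink this norm by the factor $\alpha$ on a fixed small ball. By compactness, some iterate of $h$ maps $X$ into the interior of that ball. The same holds for $\tilde h$ if $\varepsilon$ is small. ∎

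**Theorem 1.** Suppose that Assumptions 1 and 2 hold and that $\operatorname{rank}B\ge5$. For every compact $X$ and every $\alpha\in(0,1)$, there is a polynomial policy $k$ with $k(0)=0$ that satisfies (2). In particular, $k$ is admissible on $X$.

*Proof.* *Step 1: the surface.* Use Lemma 6 to extend $(D,k_D)$ to a route containing $\Gamma$, with feedback $\kappa$. We define a continuous map $b:[0,1]^2\to\mathbb R^m$. Set

$$b(s,w)=v^e(s)+w\mu(1-s)e(s)\qquad\text{if }w\le\tfrac12\text{ or }s\ge1-r',$$

and set $b(s,1)=\kappa(x^e(s))$. The two formulas agree where both apply, because $\kappa=k_*$ on $D_J$. Extend $b$ continuously to the square. By Lemma 3, we can make it locally Lipschitz and make it miss $v(\Gamma)$ on the remaining relatively open set.

The surface $\mathcal S=\{(y^e(s),b(s,w)):(s,w)\in[0,1]^2\}$ is compact and thin. Moreover,

$$(y^e(s),b(s,w))\notin\Gamma\qquad\text{for }s\le1-r',\ w\ge\tfrac12. \tag{6}$$

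On the sides $w=\frac12$ and $s=1-r'$, this is Lemma 5(b). On the rest of the side $w=1$, it follows from the definition of a route.

Extend the route again so that its set $E$ contains $\mathcal S$. Extend its feedback to a continuous $k_1$ on $\mathbb R^n$ that satisfies (L1). Under $k_1$, every point of $X$ reaches $D_J$.

At all positive times, the $k_1$-orbits from $\mathcal S$ lie in the open set $(\mathbb R^n\setminus\Gamma)\cup\operatorname{int}D_J$. At some common time they all lie in $\operatorname{int}D_J$. Both facts persist on a compact neighborhood $\mathcal S'$ of $\mathcal S$. Compactness then gives:

**(S)** From time one until they reach $D_J$, the $k_1$-orbits from $\mathcal S'$ keep a fixed positive distance from $\Gamma$.

*Step 2: the tube.* For small $\varepsilon>0$, let $\mathcal T=\{W_\Gamma\le2\varepsilon\}$, and call $\{W_\Gamma\le\varepsilon\}$ the *core*. Put

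$$w=\operatorname{sat}(W_\Gamma/\varepsilon-1),\qquad\eta=\min\{\mu,\nu\varepsilon/12\},\qquad\bar s=\operatorname{sat}(s),$$

$$b_0(s,w)=b(s,w)-v^e(s)-w\mu(1-s)e(s).$$

Let $k=k_1$ outside $\mathcal T$. On $\mathcal T$, let $k=k_\Gamma+\omega e(s)+\psi$, where

$$\omega=w\mu(1-s)-(1-w)\eta s,$$

$$\psi=b_0(\bar s,w)+\operatorname{sat}(2w-1)\big[k_1-k_*-b_0(\bar s,1)\big].$$

This equals $k_1$ when $w=1$, so $k$ is continuous. Also $\psi=0$ if $w\le\frac12$ or $x\in D_J$. On $D_J\setminus\mathcal T$, the same formula holds with $w=1$ and $\psi=0$.

For $x\in\mathcal T$, the distance from $x^+$ to $(y^e(\bar s),b(\bar s,w))$ tends to zero uniformly as $\varepsilon\to0$. If $x\in\mathcal T\setminus D_J$, then $\bar s\le1-r'+2\varepsilon$. By (6) and (S), we can therefore fix $\varepsilon$ so small that:

- $\mathcal T$ is mapped into $\mathcal S'$;
- every point of $\mathcal T$ with $\psi\ne0$ is mapped out of $\mathcal T$;
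- the orbit segments in (S) miss $\mathcal T$.

Hence every orbit that leaves $\mathcal T$ reaches $D_J$.

*Step 3: convergence.* In the core, $\psi=0$ and $\omega=-\eta s$, where $|s|\le2$. If $s+\omega\in[0,1]$, then (4) gives $W_\Gamma^+\le(1-\nu)\varepsilon+\eta\le\varepsilon$. Otherwise, adding $\omega$ reduces $\operatorname{dist}(s,[0,1])$ by $|\omega|$, and (4) gives $W_\Gamma^+\le W_\Gamma$. So the core is invariant. In it,

$$W_0^+\le(1-\eta/2)|s|+(1-\nu)\zeta,$$

so its orbits tend to the origin exponentially.

Now let $x\in\mathcal T\cup D_J$ lie outside the core, with $\psi=0$. We show that $W_1$ decreases by a fixed amount.

If $\zeta\ge\varepsilon/2$, note that the first term of $\omega$ lies between $0$ and $1-s$. The second has modulus at most $2\eta$. So (4) gives

$$W_1^+\le W_1-\nu\zeta+3\eta\le W_1-\nu\varepsilon/4.$$

If $\zeta<\varepsilon/2$, then $\operatorname{dist}(s,[0,1])>\varepsilon/2$. Both $\mu(1-s)$ and $-\eta s$ then have the sign of $1-s$, with modulus between $\eta\varepsilon/2$ and $|1-s|$. The same holds for their convex combination $\omega$. So

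$$W_1^+\le W_1-|\omega|/2\le W_1-\eta\varepsilon/4.$$

An orbit in $D_J$ therefore stays there until it enters the core, which it does in finite time. An orbit in $\mathcal T$ either enters the core, or leaves $\mathcal T$ and then reaches $D_J$. An orbit from $X$ follows $k_1$ until it reaches $\mathcal T\cup D_J$. Thus every orbit from $X$ tends to zero.

*Step 4: the rate.* Return to the original input of (1). The policy $k$ is $C^1$ near zero, and $k(0)=0$. Put $A_0=DF(0)$ and $K_0=Dk(0)$. Local exponential stability implies that $A_0+BK_0$ is Schur. By controllability, choose $K_1$ so that $A_0+BK_1$ has spectral radius less than $\alpha$.

The strict Lyapunov inequality is convex in $(P^{-1},KP^{-1})$. So there is a smooth path $(P_\sigma,K_\sigma)$, $\sigma\in[0,1]$, along which $A_0+BK_\sigma$ contracts the $P_\sigma$-norm uniformly. Define

$$\sigma(x)=\operatorname{sat}\big(\varsigma\log(r_1/\|x\|)\big),\qquad k'(x)=k(x)+(K_{\sigma(x)}-K_0)x,$$

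with $\sigma(0)=1$. Let $\mathcal V(x)=x^\top P_{\sigma(x)}x$.

On a ball independent of $r_1$ and $\varsigma$, we have $(x^+)^\top P_{\sigma(x)}x^+\le\vartheta\mathcal V(x)$ with $\vartheta<1$. If $\|x^+\|/\|x\|$ is below a suitable fixed constant, then $\mathcal V(x^+)\le\mathcal V(x)/2$. Otherwise $|\sigma(x^+)-\sigma(x)|=O(\varsigma)$. So for small $\varsigma$, $\mathcal V$ contracts on that ball, whatever $r_1$ is.

The domain of attraction of $k'$ thus contains a ball independent of $r_1$. Choose $\mathbb B_{r_1}$ inside it. Since $k'=k$ outside $\mathbb B_{r_1}$, all orbits from $X$ still tend to zero. Now $Dk'(0)=K_1$, so Lemma 7 applies.

*Step 5: polynomial approximation.* We have $k'(x)=\mathcal K(x)x$ for the continuous matrix function

$$\mathcal K(x)=K_1+(k'(x)-K_1x)x^\top/\|x\|^2,\qquad\mathcal K(0)=K_1.$$

Approximate $\mathcal K$ uniformly by a polynomial on the ball given by Lemma 7. ∎

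**Corollary 1.** Under Assumptions 1 and 2 with $m<5$, there is a time-invariant polynomial controller with $5-m$ scalar states that achieves (2) on any prescribed compact set of joint plant and controller states.

*Proof.* Append $z^+=u'$ with $z\in\mathbb R^{5-m}$, and apply Theorem 1. ∎

**Remark 1.** Five inputs are needed only in Lemma 3, where the last input must label the points of a surface. The high-dimensional part of the construction, Lemma 4, needs three.

## V. Safe Initialization for Lipschitz Plants

### A. The threshold

Let $F(x)=Ax+G\phi(C_qx)$. Let $\mathcal F_L$ be the set of $C^2$, $L$-Lipschitz maps $\phi$ with $\phi(0)=0$. The structured distance to uncontrollability [14], [15] is

$$\mathfrak L_c=\inf\{\|\Delta\|:\Delta\text{ complex},\ (A+G\Delta C_q,B)\text{ uncontrollable}\}.$$

If it is finite, the infimum is attained. We call an uncontrollable eigenvalue of a minimizer a *critical eigenvalue*.

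**Lemma 8.** If $L<\mathfrak L_c$, then Assumption 2 holds for every $\phi\in\mathcal F_L$.

*Proof.* We first show that there is $a>0$ such that

$$L^2\|G^\top p\|^2+a^{-1}\|p\|^2\le\|w\|^2+a\|\lambda p-A^\top p-C_q^\top w\|^2 \tag{7}$$

for all complex $\lambda,p,w$ with $B^\top p=0$.

Otherwise, take counterexamples with $a\to\infty$ and $\|p\|^2+\|w\|^2=1$. A subsequential limit satisfies $\|w\|\le L\|G^\top p\|$, so $p\ne0$. The last norm in (7) tends to zero, so $\lambda$ stays bounded. In the limit, $\lambda p=A^\top p+C_q^\top w$. There is a matrix $\Delta$ of norm at most $L$ with $\Delta^\top G^\top p=w$. Then $(A+G\Delta C_q,B)$ is uncontrollable, which contradicts $L<\mathfrak L_c$.

The linearizations have state matrices $A+G\Delta_tC_q$ with $\|\Delta_t\|\le L$. By compactness, it suffices to find $T$ for which all such systems are controllable in $T$ steps. Suppose that no such $T$ exists. Take unit vectors orthogonal to the reachable spaces, propagate them backward in time, and pass to a diagonal subsequence. This gives an infinite sequence with

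$$p_0\ne0,\qquad B^\top p_i=0,\qquad p_{i+1}=A^\top p_i+C_q^\top w_i,\qquad\|w_i\|\le L\|G^\top p_i\|.$$

These sequences grow at most exponentially. So $p(z)=\sum_ip_iz^i/i!$ and $w(z)=\sum_iw_iz^i/i!$ are entire of exponential type, and $p'=A^\top p+C_q^\top w$.

Integrate over $\mathbb C$ against $(\beta/\pi)e^{-\beta|z|^2}$, where $\beta>0$. The $i$th moment of $|z|^2$ is $i!/\beta^i$, and different angular frequencies are orthogonal. Hence

$$\int\|w\|^2\le L^2\int\|G^\top p\|^2,\qquad\int\|\beta\bar z\,p-p'\|^2=\beta\int\|p\|^2.$$

Integrating (7) with $\lambda=\beta\bar z$ gives $a^{-1}\le a\beta$. This is false for small $\beta$. ∎

A *network of $N_c$ identical plants* has matrices $I_{N_c}\otimes A$, $I_{N_c}\otimes B$, $I_{N_c}\otimes G$ and $I_{N_c}\otimes C_q$. Its nonlinearity may couple all the plants.

**Theorem 2.**

(a) Let $\operatorname{rank}B\ge5$ and $L<\mathfrak L_c$. For every $\phi\in\mathcal F_L$, every compact $X$ and every $\alpha\in(0,1)$, there is a polynomial policy satisfying (2).

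(b) Consider a network of $N_c\ge5$ identical plants. Suppose that one plant has finite distance $\mathfrak L_c$ and a critical eigenvalue $\lambda\ne0$. Then the conclusion of (a) holds for the network if and only if $L<\mathfrak L_c$.

(c) If $|\lambda|\ge1$ in (b), then some linear $\phi\in\mathcal F_{\mathfrak L_c}$ has initial states, arbitrarily close to zero, that no input sequence drives asymptotically to zero. In this case $\mathfrak L_c$ is also the exact threshold for the existence of admissible policies throughout $\mathcal F_L$.

*Proof.* Part (a) follows from Lemma 8 and Theorem 1.

The input matrix of the network has rank at least five. Suppose that a perturbation $\tilde\Delta$ makes the network uncontrollable, with left eigenvector $(p^j)_j$. Put $(w^j)_j=\tilde\Delta^\top(G^\top p^j)_j$. Summing squared norms shows that $\|w^j\|\le\|\tilde\Delta\|\,\|G^\top p^j\|$ for some $j$ with $p^j\ne0$. As in Lemma 8, this makes one plant uncontrollable under a perturbation of norm at most $\|\tilde\Delta\|$. So the distance of the network is at least $\mathfrak L_c$, and (a) proves sufficiency in (b).

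Conversely, let $\Delta$ be a minimizer for one plant, and let $p$ be an uncontrollable left eigenvector for $\lambda$. Define a real linear $\phi$ on the network by

$$\phi^1+\mathrm i\phi^2=\Delta(q^1+\mathrm iq^2),\qquad\phi^j=0\quad(j>2).$$

Its Lipschitz constant is $\mathfrak L_c$. For every input, the quantity $p^\top(x^1_t+\mathrm ix^2_t)$ is multiplied by $\lambda$ at each step. This rules out (2) for $\alpha<|\lambda|$, and it proves (c). ∎

### B. Certification from archival data

**Corollary 2.** In Theorem 2(a), suppose that the four matrices are known and that $\|D^2\phi\|\le L_2$. Let $q_1,\dots,q_N$ be independent samples from a distribution with full support. With probability at least $1-c_1e^{-c_2N}$, a single polynomial policy satisfies (2) for every $\tilde\phi\in\mathcal F_L$ such that $\|D^2\tilde\phi\|\le L_2$ and $\tilde\phi(q_j)=\phi(q_j)$ for all $j$. The constants $c_1,c_2>0$ do not depend on $N$.

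*Proof.* Take the policy of Theorem 2(a) for a rate smaller than $\alpha$, and apply Lemma 7. Let $\mathbb B_a$ contain the image under $C_q$ of the ball in that lemma.

Suppose that every point of $\mathbb B_{a+1}$ is within $h\le1$ of a sample. Then $\|\tilde\phi-\phi\|\le2Lh$ on $\mathbb B_{a+1}$. A Taylor step of length $\sqrt h$ gives $\|D\tilde\phi-D\phi\|\le(4L+L_2)\sqrt h$ on $\mathbb B_a$. Hence

$$\|\tilde\phi(q)-\phi(q)\|\le(4L+L_2)\sqrt h\,\|q\|\qquad\text{on }\mathbb B_a.$$

Fix $h$ small enough for Lemma 7. Cover $\mathbb B_{a+1}$ by finitely many balls of diameter $h$, each of which has positive probability. A union bound completes the proof. ∎

## VI. Example

Consider the chain of order $n_0\ge3$ with linear part

$$x_i^+=2x_{i+1}\quad(i<n_0),\qquad x_{n_0}^+=u,$$

and with $G=C_q=I$. The nonlinearity may enter every equation and depend on every state.

Here $\mathfrak L_c$ is the minimum of $\|\lambda p-A^\top p\|$ over complex $\lambda$ and unit vectors $p$ with $p_{n_0}=0$. For such vectors, $\|A^\top p\|=2$ and $|\langle p,A^\top p\rangle|\le2\cos(\pi/n_0)$. Equality holds when $p_i$ is proportional to $\sin(i\pi/n_0)$. Therefore

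$$\mathfrak L_c=2\sin(\pi/n_0),\qquad\lambda=2\cos(\pi/n_0)\ge1.$$

For a network of five or more chains, Theorem 2 shows that every $\phi\in\mathcal F_L$ has admissible policies on all compact sets exactly when $L<2\sin(\pi/n_0)$.

The matrix inequality in [1] requires

$$(x^+)^\top Px^+-x^\top Px+\beta\,(L^2\|x\|^2-\|w\|^2)\le0$$

for some $P\succ0$ and $\beta>0$, whenever $x^+=(A+BK)x+w$. Start at zero and apply a unit impulse $w$ to the last state of one chain. Whatever the gain $K$, the first state of that chain later equals $2^{n_0-1}$. Summing the inequality over time gives $L\le2^{1-n_0}$.

For $n_0=20$, that inequality is infeasible above $L=2\times10^{-6}$. Admissible polynomial policies exist for every $L<0.312$.

## VII. Conclusions

For $C^2$ plants with bounded derivative and at least five inputs, uniform controllability of the linearizations yields a polynomial static stabilizer on every compact set. For Lipschitz plants, the initial policy that ADP assumes therefore exists up to the distance to uncontrollability. This distance is the exact limit for the networks in Theorem 2(c).

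The result is an existence theorem. Its policy depends on the compact set, can cause large transients, and does not enforce input constraints. We do not know whether the static conclusion holds with fewer than five inputs, or whether one continuous policy can work on all of $\mathbb R^n$. It also remains open whether controllability can be weakened to stabilizability.
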